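# OPTIMAL SIGNAL STRENGTH IN MULTIPLE GRAPHICAL MODELS WITH SMALL SUBPOPULATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Heterogeneous network data may consist of many subpopulations, each too small to fit even one neighborhood regression. We ask how strong an edge must then be to be found. Consider $k$ well-conditioned Gaussian graphical models on $p$ nodes, with $n\ge2$ observations each, whose union graph has degree at most a fixed $d$. We determine the minimax squared edge strength for exact recovery, up to constants, for all $n,k,p$. It is
$$
\min\left\{k,\ \frac{\log p+\sqrt{k\,L^{(d+1-n)_+}\log p}}{n}\right\},\qquad L=\log\Big(e+\frac{k}{\log p}\Big).
$$
Thus each observation short of $d+1$ multiplies the required number of subpopulations by exactly one logarithmic factor. The rate is attained in $O(knp^2)$ operations by a procedure that controls the false discovery rate in finite samples and adapts to the local degree. The matching lower bound comes from Gaussian mixtures whose likelihoods differ mainly where a data submatrix nearly loses two ranks.

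*Key words and phrases:* False discovery rate, Heterogeneity, Minimax rate, Multiple graphical models, Power.

## 1. Introduction

Measurements on a large set of features are often collected from many patients, sites or time windows. Multiple Gaussian graphical models give each such subpopulation its own precision matrix, and describe the general population by the union of their graphs. Joint estimation in these models has been studied widely; see Guo et al. (2011) and, recently, Bhowal et al. (2026).

One line of work provides error control when every subpopulation is large. Zhou, Pan, Zheng and Tan (preprint), henceforth ZPZT, proposed a knockoff filter with asymptotic control of the false discovery rate (FDR). They measure an edge $(a,j)$ by the vector $\boldsymbol\beta_{a(j)}$ of its $k$ regression coefficients. Their power theorem requires $\|\boldsymbol\beta_{a(j)}\|_2^2\gg(k+\log p)/n$, together with $n\gg\log p+\log k$ and consistent estimates of all precision matrices. Ren et al. (2019) obtained an optimal test for a single pair when $n\gg d^2(k+\log p)^2$.

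A second line allows smaller groups. Tran et al. (2020) analyzed exhaustive neighborhood regression under $n>3d$. Zhang et al. (2021) pool small samples, assuming that the precision matrices are random perturbations of a common one. In panel data, Graham and Powell (2012) found that estimation becomes irregular when there are as many random coefficients as periods. Botosaru and Powell (2026) treat still shorter panels by restricting the dependence between coefficients and regressors. Vandermeulen and Scott (2019) determined the group size needed to identify a finite mixture.

The signal condition of ZPZT asks a typical coefficient to exceed $n^{-1/2}$, however many subpopulations are available. This raises a question: *at what rate can additional subpopulations replace observations within a subpopulation?* The difficult case is $n\le d$, where regressing a node on any $d$ others fits every subpopulation perfectly. We are not aware of an earlier sharp rate for the edge strength in this case.

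We make three contributions. First, we construct a procedure with finite-sample FDR control for all $n\ge2$, $k$ and $p$, which estimates no precision matrix. Second, we bound the signal it needs. For bounded degree and $n\ge d+1$, the bound replaces $k+\log p$ by $\sqrt{k\log p}+\log p$, an order familiar from multi-task normal means (Kolar et al., 2011). For $n\le d$ an additional power of a logarithm appears. Third, we prove that this power is exactly right. For bounded $n\ge2$ and coefficients of small root mean square $\kappa$, the necessary and sufficient number of subpopulations is therefore
$$
k\asymp\kappa^{-4}\{\log(1/\kappa)\}^{(d+1-n)_+}\log p .
$$

Several tools are borrowed. Fourier kernels for very smooth densities go back at least to Davis (1975), and Kim (2014) showed that their logarithmic cost is unavoidable when estimating normal location mixtures. Our screening step follows generalized matching pursuit (Wang et al., 2012) and the grow-then-prune strategy of Bresler (2015). Building least favorable priors from polynomial approximation is in the spirit of Lepski et al. (1999) and Cai and Low (2011).

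Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 discusses their limits. Complete proofs are given in the Supplementary Materials below.

*Notations:* We write $z_+=\max(z,0)$, and $\wedge$, $\vee$ for minimum and maximum. The Euclidean and spectral norms are $\|\cdot\|_2$, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive constants depending only on the numbers $d,M$ in Conditions 1–2. They may change from line to line unless numbered, and $\asymp$ means equality up to such constants.

## 2. Edge selection from small subpopulations

### 2.1 Model settings

For $1\le t\le k$, the rows of the $n\times p$ matrix $\mathbf X^{(t)}$ are independent copies of $\mathbf x^{(t)}\sim N(\mathbf 0,\boldsymbol\Sigma^{(t)})$. The $k$ matrices are independent. Let $\boldsymbol\Omega^{(t)}=(\boldsymbol\Sigma^{(t)})^{-1}=(\omega^{(t)}_{ij})$. The coefficient of node $j$ in the regression of node $a$ on all other nodes is $\beta^{(t)}_{aj}=-\omega^{(t)}_{aj}/\omega^{(t)}_{aa}$. Put
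$$
b_{aj}=\|\boldsymbol\beta_{a(j)}\|_2^2=\sum_{t=1}^k(\beta_{aj}^{(t)})^2,\qquad \mathrm{NE}_a=\{j\ne a:b_{aj}>0\},\qquad D_a(U)=\sum_{j\notin U\cup\{a\}}b_{aj}.
$$
Thus $D_a(U)$ is the signal at node $a$ that lies outside $U$. The target is the union edge set $E=\{(a,j):a<j,\ j\in\mathrm{NE}_a\}$. For an estimate $\widehat E$,
$$
\mathrm{FDR}=\mathbb E\frac{|\widehat E\setminus E|}{|\widehat E|\vee1},\qquad \mathrm{Power}=\mathbb E\frac{|\widehat E\cap E|}{|E|},
$$
the latter being defined when $E\neq\emptyset$. Signs, link strengths and variances may all change with $t$.

### 2.2 Review of two conditioning devices

Fix a subpopulation and drop its index. The conditional covariance given the nodes in $U$ is $\boldsymbol\Sigma_{\cdot|U}=(\boldsymbol\Omega_{U^c,U^c})^{-1}=(\sigma_{ij|U})$. The regression error of node $a$ is independent of the other nodes, so for distinct $a,j\notin U$,
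$$
\sigma_{aj|U}=\sum_{l\notin U\cup\{a\}}\sigma_{jl|U}\,\beta_{al}. \tag{2.1}
$$

The first device is projection. Let $|U|<n$, and let $\mathbf O$ be a function of $\mathbf X_U$ with $n-|U|$ orthonormal columns, all orthogonal to the columns of $\mathbf X_U$. Then the rows of $\mathbf O^\top\mathbf X_{U^c}$ are independent $N(\mathbf 0,\boldsymbol\Sigma_{\cdot|U})$ vectors. We call them the *residual rows*. Each variable conditioned on in this way uses up one observation.

The second device is to weight an observation by the kernel
$$
K_A(z)=\frac{\sin(Az)}{\pi z}=\frac1{2\pi}\int_{-A}^Ae^{iuz}\,du,\qquad \sup_z|K_A(z)|=\int K_A^2=\frac A\pi. \tag{2.2}
$$
This approximately conditions a coordinate to be zero. It uses up no observation, but multiplies the variance by a factor of order $A$.

### 2.3 Multiple graphical peeling filter

Conditioning accurately on every candidate neighbor would cost too many logarithms. We instead find neighbors one at a time, roughly from strongest to weakest, and condition accurately only on those already found. For all other variables, a kernel of constant width suffices.

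Given a level $q\in(0,1)$, set
$$
\ell=\log(p/q),\qquad L=\log(e+k/\ell),\qquad \rho_r=\frac{\ell+\sqrt{k\ell L^{(r+1-n)_+}}}{n}\quad(1\le r\le d). \tag{2.3}
$$
Let $A=\sqrt{2ML}$ and $h=\lceil24dM^4e^{2M}\rceil$. Two further constants $B\ge1$ and $C_\lambda$ are fixed in Lemma 2. For a node $a$ and a current set $S$ with $|S|\le d-1$, one *stage* has three steps.

**Step 1: Calculate statistics.** Let $S_0$ consist of the $|S|\wedge(n-2)$ smallest elements of $S$, and let $S_1=S\setminus S_0$. Form the residual rows given $S_0$. There are at least two in each subpopulation.

Call $(a,j,S,T)$ *admissible* if $\{a\},\{j\},S,T$ are disjoint, $|S|\le d-1$ and $|T|\le dh$. For a residual row $\mathbf R$, let
$$
\psi(\mathbf R)=\sin(R_a)\sin(R_j)\prod_{l\in S_1}K_A(R_l)\prod_{l\in T}K_B(R_l).
$$
Let $\bar\psi_1^{(t)},\bar\psi_2^{(t)}$ be the averages of $\psi$ over two fixed disjoint sets of $\lfloor(n-|S_0|)/2\rfloor$ residual rows of subpopulation $t$. The statistic, computed only when needed below, is
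$$
W_{a,j}(S,T)=\sum_{t=1}^k\bar\psi_1^{(t)}\bar\psi_2^{(t)} .
$$

**Step 2: Screen candidates.** Start from $T=\emptyset$ and perform $d$ rounds. In each round, add to $T$ the $h$ nodes $j\notin S\cup T\cup\{a\}$ with the largest $W_{a,j}(S,T)$, or all remaining nodes if there are fewer than $h$.

**Step 3: Accept at most one neighbor.** Let $\hat\jmath$ maximize $V_j=W_{a,j}(S,T\setminus\{j\})$ over $j\in T$. Accept $\hat\jmath$ if $V_{\hat\jmath}\ge C_\lambda\rho_{|S|+1}$. If $T$ is empty, accept nothing.

**Procedure 1.** For each node $a$, start from $S=\emptyset$ and run successive stages, adding each accepted node to $S$. Stop when a stage accepts nothing or $|S|=d$, and call the final set $\widehat{\mathrm{NE}}_a$. Return
$$
\widehat E=\{(a,j):a<j,\ j\in\widehat{\mathrm{NE}}_a\text{ or }a\in\widehat{\mathrm{NE}}_j\}.
$$

Each node requires $O(p)$ statistics, each costing $O(kn)$ operations. Computing the residual rows by Householder reflections costs $O(knp)$ per stage. The total cost is $O(knp^2)$, the order of directly computing the $k$ sample covariance matrices.

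## 3. Theoretical properties

We use two conditions, in which $M>1$ and $d\ge1$ are known and fixed.

**Condition 1.** Every $\boldsymbol\Omega^{(t)}$ has its spectrum in $[1/M,M]$.

**Condition 2.** Every node satisfies $|\mathrm{NE}_a|\le d$.

Condition 1 is also assumed by ZPZT and Ren et al. (2019). It implies that every principal submatrix of every $\boldsymbol\Sigma^{(t)}_{\cdot|U}$ has its spectrum in $[1/M,M]$. No relation among $n$, $k$ and $p$ is imposed.

### 3.1 FDR control guarantee

For an admissible quadruple put $U=S\cup T$. Let $f^{(t)}$ be the density at zero of $\mathbf R_{S_1\cup T}$ in subpopulation $t$, with $f^{(t)}=1$ if $S_1\cup T=\emptyset$. Define
$$
\theta^{(t)}=f^{(t)}\exp\{-(\sigma^{(t)}_{aa|U}+\sigma^{(t)}_{jj|U})/2\}\sinh(\sigma^{(t)}_{aj|U}),\qquad \Theta_{a,j}(S,T)=\sum_t(\theta^{(t)})^2. \tag{3.1}
$$

**Lemma 1.** *Assume Conditions 1–2 and $n\ge2$. With probability at least $1-q$, all admissible quadruples satisfy*
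$$
\tfrac14\Theta_{a,j}(S,T)-\varepsilon\le W_{a,j}(S,T)\le3\Theta_{a,j}(S,T)+\varepsilon,\qquad \varepsilon=Ce^{-B^2/(2M)}D_a(S)+C_B\rho_{|S|+1}.
$$
*Here $C_B$ depends on $(d,M,B)$, while $C$ does not depend on $B$.*

The bias of the crude kernel $K_B$ is thus a small fraction of the signal *not yet found*. This is why $B$ can be a constant.

**Lemma 2.** *There are constants $B,C_\lambda,C_0$ and $c_0\in(0,1]$ such that, on the event of Lemma 1, every stage has the following properties.*

*(i) An accepted node belongs to $\mathrm{NE}_a$.*

*(ii) If $D_a(S)\ge C_0\rho_{|S|+1}$, then a node $\hat\jmath$ is accepted, and $b_{a\hat\jmath}\ge c_0D_a(S)$.*

**Theorem 1.** *(FDR control) Under Conditions 1–2, for all $n\ge2$, $k\ge1$ and $p\ge2$, Procedure 1 satisfies*
$$
\mathrm{FDR}\le\mathbb P(\widehat E\not\subset E)\le q.
$$

No lower bound on the signals is needed for this guarantee.

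### 3.2 Power analysis

For $j\in\mathrm{NE}_a$, let $r_{aj}=|\{l\neq a:b_{al}\ge c_0b_{aj}\}|$. This counts the edges at $a$ that are comparable to or stronger than $(a,j)$, so $r_{aj}\le|\mathrm{NE}_a|\le d$.

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-q$, we have $\widehat E\subset E$ and $\widehat E$ contains every edge that satisfies*
$$
\|\boldsymbol\beta_{a(j)}\|_2^2\ge C_0\,\rho_{r_{aj}}
$$
*at one of its endpoints $a$. In particular, if every edge has $\|\boldsymbol\beta_{a(j)}\|_2^2\ge C_0\rho_d$, then $\mathbb P(\widehat E=E)\ge1-q$.*

A conservative choice of $d$ therefore affects only the constants. An edge with $r_{aj}\le n-1$ pays no factor of $L$ at all. Taking $q=1/p$ gives power at least $1-1/p$ without changing the order of the required signal.

### 3.3 Optimality

The next lemma is the source of the logarithmic factor. It shows that an edge inside a clique can be hidden by varying the other parameters across subpopulations.

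**Lemma 3.** *Let $2\le n\le d$. There is a constant $\kappa_0>0$ such that, for every $0<\kappa\le\kappa_0$, there are priors $\Pi_0,\Pi_1$ on $(d+1)\times(d+1)$ precision matrices with the following properties.*

*(i) Under both priors, the spectrum lies in $[1/M,M\wedge2]$, and all off-diagonal entries other than $\omega_{12}=\omega_{21}$ are at least $\kappa$.*

*(ii) We have $\omega_{12}=0$ under $\Pi_0$, and $|\omega_{12}|=\kappa$ under $\Pi_1$.*

*(iii) If $P_i$ is the law of $n$ observations sharing one precision matrix drawn from $\Pi_i$, then*
$$
\chi^2(P_1\,\|\,P_0)\le\frac{C\kappa^4}{\{\log(1/\kappa)\}^{d+1-n}}.
$$

Let $\mathcal F(\Delta)$ be the class of models that satisfy Conditions 1–2 and have $b_{aj}\ge\Delta$ whenever $j\in\mathrm{NE}_a$. Let $\Delta^*$ be the infimum of those $\Delta$ for which some estimator has $\mathbb P(\widehat E=E)\ge3/4$ throughout $\mathcal F(\Delta)$.

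**Theorem 3.** *(Minimax signal strength) Let $p\ge d+1$ and $k\ge1$. For every $n\ge2$,*
$$
\Delta^*\asymp k\wedge\frac{\log p+\sqrt{k\,\{\log(e+k/\log p)\}^{(d+1-n)_+}\log p}}{n}.
$$
*For $n=1$, we have $\Delta^*\asymp k$.*

For example, take $p=3$, $d=2$ and large $k$. Then $\Delta^*$ has order $\sqrt k$ with three observations per subpopulation, $\sqrt{k\log k}$ with two, and $k$ with one.

The logarithmic factor persists when exact recovery is relaxed to small FDR and high power.

**Theorem 4.** *Let $p\ge d+1$ and $k\ge1$. There is a constant $c>0$ for which the following hold.*

*(i) If $2\le n\le d$ and $\Delta=c\,[k\{\log(e+k)\}^{d+1-n}]^{1/2}$, then every estimator satisfies*
$$
\sup\mathrm{FDR}+\sup(1-\mathrm{Power})\ge\frac1{d(d+1)},
$$
*where the suprema are over models in $\mathcal F(\Delta)$ with $E\ne\emptyset$.*

*(ii) If $n=1$, every estimator with $\mathrm{FDR}\le q$ throughout $\mathcal F(0)$ has power at most $2q$ at some one-edge model in $\mathcal F(ck)$.*

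## 4. Discussion

For bounded degree, Theorem 3 gives the exchange rate between the number of subpopulations and their size. The usual rate holds exactly down to $n=d+1$. Each further lost observation costs one logarithmic factor in $k$, down to $n=2$. With one observation, no number of subpopulations suffices. Theorems 1–2 extend to unequal sample sizes by retaining $n=\min_tn^{(t)}$ rows. They extend to unknown means, with $n-1$ in place of $n$, by taking orthonormal contrasts.

These results concern rates, and we report no numerical study. Our constants grow quickly with $d$ and $M$, so practical use would require calibration, and unlike ZPZT we do not cover diverging degree. Under the FDR and power criterion, Theorem 4(i) matches Theorem 2 for fixed $p$ and small fixed $q$. We have not determined the optimal dependence on $p$ under that criterion.

## Supplementary Materials

### S1. Proofs of the upper bounds

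#### S1.1 Proof of Lemma 1

Fix an admissible quadruple. Write $\alpha=|S_1|=(|S|+2-n)_+$ and $\rho=\rho_{|S|+1}$. Let $\mu^{(t)}$ be the mean of $\psi(\mathbf R)$ in subpopulation $t$.

*Bias.* Drop the index $t$ and put $\delta^2=\sum_{l\notin S\cup\{a\}}\beta_{al}^2$. By (2.2),
$$
\mu=(2\pi)^{-\alpha-|T|}\int_{[-B,B]^T}\int_{[-A,A]^{S_1}}\mathbb E\big[\sin R_a\sin R_j\,e^{iu^\top\mathbf R_{S_1}+iv^\top\mathbf R_T}\big]\,du\,dv .
$$
Expanding the sines shows that the integrand has modulus at most $\exp\{-(\|u\|_2^2+\|v\|_2^2)/(2M)\}$. Extending the inner integral to $\mathbb R^{S_1}$ therefore changes $\mu$ by at most $Ce^{-A^2/(4M)}1\{\alpha>0\}$. By Fourier inversion, the result is
$$
f_{S_1}(\mathbf 0)\,(2\pi)^{-|T|}\int_{[-B,B]^T}I(v)\,dv,\qquad I(v)=\mathbb E\big[\sin R_a'\sin R_j'\,e^{iv^\top\mathbf R'_T}\big].
$$
Here $f_{S_1}\le C$ is the density of $\mathbf R_{S_1}$, and $\mathbf R'\sim N(\mathbf 0,\boldsymbol\Sigma_{\cdot|S})$.

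Let $Y$ be either of the variables $v^\top\mathbf R_T'\pm R_j'$. Then
$$
\mathbb E[\sin R_a'\,e^{iY}]=\frac1{2i}\big\{e^{-\mathrm{Var}(Y+R_a')/2}-e^{-\mathrm{Var}(Y-R_a')/2}\big\}.
$$
Both variances are at least $\|v\|_2^2/M$, and they differ by $4\,\mathrm{Cov}(R_a',Y)$. By (2.1), $|\mathrm{Cov}(R_a',Y)|\le M\delta(1+\|v\|_2)$. Hence
$$
|I(v)|\le M\delta(1+\|v\|_2)e^{-\|v\|_2^2/(2M)},
$$
and extending the $v$ integral to $\mathbb R^T$ costs at most $C\delta e^{-B^2/(4M)}$.

A second Fourier inversion identifies the full integral as $f\,\mathbb E[\sin R_a\sin R_j\mid\mathbf R_{S_1\cup T}=\mathbf 0]$, which equals $\theta$ in (3.1). Squaring and summing over $t$ gives
$$
\sum_t(\mu^{(t)}-\theta^{(t)})^2\le Ce^{-B^2/(2M)}D_a(S)+Cke^{-L}1\{\alpha>0\}. \tag{S.1}
$$
The last term is at most $C\rho$, because $ke^{-L}\le\ell$ and $\alpha>0$ implies $n\le d$.

*Fluctuation when $\alpha=0$.* Here $|\psi|\le C_B$, and each average uses at least $cn$ rows. The variables $\zeta_i^{(t)}=\bar\psi_i^{(t)}-\mu^{(t)}$ are therefore independent, centered and sub-Gaussian with variance proxy $C_B/n$. We have
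$$
W-\sum_t(\mu^{(t)})^2=\sum_t\mu^{(t)}(\zeta_1^{(t)}+\zeta_2^{(t)})+\sum_t\zeta_1^{(t)}\zeta_2^{(t)}.
$$
The products in the last sum are centered, with sub-exponential norm at most $C_B/n$. By the Hoeffding and Bernstein inequalities, with probability at least $1-4e^{-y}$, the right side has absolute value at most
$$
C_B\Big\{\frac yn\sum_t(\mu^{(t)})^2\Big\}^{1/2}+C_B\frac{\sqrt{ky}+y}{n}.
$$

*Fluctuation when $\alpha>0$.* Now $n\le d$ and each average uses one row. By (2.2) and $f_{S_1}\le C$, both $\sup|\psi|$ and $\mathbb E\psi^2$ are at most $C_BA^\alpha$. Each summand of $W$ is thus bounded by $C_BL^\alpha$ and has variance at most $C_BL^\alpha$. Bernstein's inequality gives, with probability at least $1-2e^{-y}$,
$$
\Big|W-\sum_t(\mu^{(t)})^2\Big|\le C_B\big(\sqrt{kL^\alpha y}+L^\alpha y\big).
$$
Moreover, $L^\alpha\ell\le C(\ell+\sqrt{k\ell L^\alpha})$. Indeed, $L\le2$ if $k\le\ell$, and $L^\alpha\le Ck/\ell$ otherwise.

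*Conclusion.* There are at most $p^C$ admissible quadruples. Take $y$ to be a sufficiently large constant multiple of $\ell$. With probability at least $1-q$, all quadruples then satisfy
$$
\Big|W-\sum_t(\mu^{(t)})^2\Big|\le\frac12\sum_t(\mu^{(t)})^2+C_B\rho .
$$
Combine this with (S.1) and the inequalities $\theta^2/2-(\mu-\theta)^2\le\mu^2\le2\theta^2+2(\mu-\theta)^2$. ∎

#### S1.2 Proof of Lemma 2

Fix a stage. Write $D=D_a(S)$ and $\rho=\rho_{|S|+1}$, and let $\varepsilon$ be as in Lemma 1. Until $B$ is chosen, all constants other than $C_B$ are independent of $B$.

By (3.1) and $|\sigma_{aj|U}|\le(\sigma_{aa|U}+\sigma_{jj|U})/2\le M$,
$$
e^{-M}f^{(t)}|\sigma^{(t)}_{aj|U}|\le|\theta^{(t)}|\le f^{(t)}|\sigma_{aj|U}^{(t)}|. \tag{S.2}
$$
For given $(S,T)$, the weight $f^{(t)}$ lies in $[c,C]$ and does not depend on $j$.

*Screening.* Consider a round of Step 2 with current set $T$. Put $U=S\cup T$, $N=\mathrm{NE}_a\setminus U$ and $\Theta_j=\Theta_{a,j}(S,T)$. In each subpopulation, (2.1) and Condition 1 give
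$$
\sum_{j\notin U\cup\{a\}}\sigma_{aj|U}^2\le M^2\sum_{j\in N}\beta_{aj}^2\le M^4\sum_{j\in N}\sigma_{aj|U}^2 .
$$
Suppose that $N\ne\emptyset$, and let $\Theta^*=\max_{j\in N}\Theta_j$. Then (S.2) yields
$$
\sum_{j\notin U\cup\{a\}}\Theta_j\le dM^4e^{2M}\Theta^*\le\frac h{24}\Theta^*,\qquad D_a(U)\le C\Theta^* .
$$
If the round adds no member of $N$, it adds $h$ nodes whose statistics are all at least $\Theta^*/4-\varepsilon$. Summing the upper bound of Lemma 1 over these nodes gives $h(\Theta^*/4-2\varepsilon)\le h\Theta^*/8$. Hence $\Theta^*\le16\varepsilon$, and $D_a(U)\le C\varepsilon$.

So either some round starts with $D_a(U)\le C\varepsilon$, or each of the $d$ rounds adds a new neighbor. Since $D_a(U)$ decreases as $U$ grows, in both cases the final set $T$ satisfies $D_a(S\cup T)\le C\varepsilon$.

*Selection.* For $j\in T$ and $U=(S\cup T)\setminus\{j\}$, equation (2.1) gives
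$$
\sum_t\big(\sigma^{(t)}_{aj|U}-\sigma^{(t)}_{jj|U}\beta^{(t)}_{aj}\big)^2\le M^2D_a(S\cup T).
$$
By (S.2) and Lemma 1, there are therefore constants $c_1\le1\le C_1$ such that
$$
D_a(S\cup T)\le C_1\varepsilon,\qquad c_1b_{aj}-C_1\varepsilon\le V_j\le C_1b_{aj}+C_1\varepsilon\quad(j\in T). \tag{S.3}
$$
Choose first $B$ and then $C_\lambda$ so large that
$$
C_1\varepsilon\le\frac{c_1}{4d}\,(D\vee C_\lambda\rho).
$$

If $D<C_\lambda\rho$, every non-neighbor in $T$ has $V_j\le C_\lambda\rho/4$ and cannot be accepted.

If $D\ge C_\lambda\rho$, the strongest neighbor outside $S$ has $b_{aj}\ge D/d>C_1\varepsilon$. By (S.3), it lies in $T$ and has $V_j\ge3c_1D/(4d)$. The maximizer $\hat\jmath$ satisfies the same lower bound. The upper bound in (S.3) then gives $b_{a\hat\jmath}\ge c_0D>0$ with $c_0=c_1/(2dC_1)$, so $\hat\jmath$ is a neighbor.

This proves (i). It also proves (ii), with $C_0=4dC_\lambda/(3c_1)$. ∎

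#### S1.3 Proofs of Theorems 1 and 2

Work on the event of Lemma 1. It covers all admissible quadruples, including those chosen from the data. Lemma 2(i) gives $\widehat E\subset E$, which proves Theorem 1.

Suppose that $b_{aj}\ge C_0\rho_{r_{aj}}$, and let $N_j=\{l\ne a:b_{al}\ge c_0b_{aj}\}$. Whenever $S\subset N_j\setminus\{j\}$, we have $|S|+1\le r_{aj}\le d$ and $D_a(S)\ge b_{aj}\ge C_0\rho_{|S|+1}$. By Lemma 2(ii), the next stage accepts a new member of $N_j$. Starting from $S=\emptyset$, the procedure therefore cannot stop before it accepts $j$. ∎

### S2. Proofs of the lower bounds

#### S2.1 Proof of Lemma 3

Put $\alpha=d+1-n$, so that $1\le\alpha\le d-1$. Write the $n\times(d+1)$ data matrix as $\mathbf X=(\mathbf x_1,\mathbf x_2,\mathbf Z)$, and let $\boldsymbol\Gamma=\mathbf X^\top\mathbf X$. Let $\mathcal G$ be the set of pairs $(i,j)$ with $i\le j$, other than $(1,2)$.

Giving $\omega_{12}$ the values $\pm\kappa$ at random adds a term $\kappa^2\Gamma_{12}^2/2$ to the likelihood ratio. We cancel most of this term using polynomials in the remaining entries $\boldsymbol\Gamma_{\mathcal G}$, and then realize these polynomials through priors.

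**Step 1: A polynomial concentrated near zero.** Let $m\ge3$ be odd, put $\Lambda=32dm$, and define
$$
Q(y)=\prod_{i=1}^{(m-1)/2}\Big\{1-\frac{y}{\Lambda\sin^2(i\pi/m)}\Big\}^d=\sum_{i\ge0}Q_iy^i,\qquad Q_0=1 .
$$
The classical factorization of $\sin(m\phi)$ gives $Q(\Lambda\sin^2\phi)=\{\sin(m\phi)/(m\sin\phi)\}^d$. Consequently,
$$
Q(y)^2\le1\wedge\{32d/(my)\}^d\qquad(0\le y\le\Lambda). \tag{S.4}
$$
Using $\sin(i\pi/m)\ge2i/m$ and $\prod_{i\ge1}(1+w^2/i^2)\le e^{\pi w}$ for $w\ge0$, we also obtain
$$
\sum_i|Q_i|y^i\le\exp\{2dm\sqrt{y/\Lambda}\}\qquad(y\ge0). \tag{S.5}
$$
Together these bounds imply $|Q(y)|\le e^{y/16}$ for all $y\ge0$.

**Step 2: The cancellation.** Let $\mathbf Q=Q(\mathbf Z\mathbf Z^\top)$ and $F=\{3,\dots,d+1\}$. For $r,s\in\{1,2\}$,
$$
\mathbf x_r^\top\mathbf Q\mathbf x_s=\Gamma_{rs}+\sum_{i\ge1}Q_i\,\boldsymbol\Gamma_{r,F}\boldsymbol\Gamma_{F,F}^{\,i-1}\boldsymbol\Gamma_{F,s}. \tag{S.6}
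$$
It follows that
$$
u=\Gamma_{12}-\mathbf x_1^\top\mathbf Q\mathbf x_2,\qquad v=\tfrac12\{u^2-(\mathbf x_1^\top\mathbf Q\mathbf x_1)(\mathbf x_2^\top\mathbf Q\mathbf x_2)\}
$$
are polynomials in $\boldsymbol\Gamma_{\mathcal G}$ alone. Their degrees are at most $d(m-1)+2\le dm$. Define
$$
H=\tfrac12\Gamma_{12}^2-u\Gamma_{12}+v=\tfrac12\{(\mathbf x_1^\top\mathbf Q\mathbf x_2)^2-(\mathbf x_1^\top\mathbf Q\mathbf x_1)(\mathbf x_2^\top\mathbf Q\mathbf x_2)\}.
$$
Let $y_1\le\dots\le y_n$ be the eigenvalues of $\mathbf Z\mathbf Z^\top$. Let $\tilde x_{ri}$ be the coordinates of $\mathbf x_r$ in a corresponding orthonormal eigenbasis. The Cauchy–Binet formula gives
$$
H=-\frac12\sum_{i<j}Q(y_i)Q(y_j)(\tilde x_{1i}\tilde x_{2j}-\tilde x_{1j}\tilde x_{2i})^2. \tag{S.7}
$$
Each term involves two different eigenvalues, which is what determines the exponent.

**Step 3: The size of $H$.** We claim that
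$$
\int H^2e^{-\|\mathbf X\|_F^2/4}\,d\mathbf X\le Cm^{-\alpha}. \tag{S.8}
$$
Regard the entries of $\mathbf X$ as independent $N(0,2)$ variables. Integrating out $\mathbf x_1,\mathbf x_2$ in (S.7) reduces the claim to
$$
\mathbb E\max_{i<j}Q(y_i)^2Q(y_j)^2\le Cm^{-\alpha}.
$$

We first bound the lower tail of $y_2$. If $y_2\le s$, then $\|\mathbf Z^\top w\|_2\le\sqrt s\|w\|_2$ on a two-dimensional subspace of $\mathbb R^n$. Take an $n\times2$ basis matrix of this subspace, and multiply it on the right by the inverse of its $2\times2$ submatrix with the largest absolute determinant. The new basis matrix has the identity in two rows $i,j$. By Cramer's rule, all its entries lie in $[-1,1]$.

Rows $i$ and $j$ of $\mathbf Z$ are therefore both within $\sqrt{ns}$ of the span of the other $n-2$ rows. That span almost surely has codimension $(d-1)-(n-2)=\alpha$. For fixed $i,j$, given the other rows, these two events are independent and each has probability at most $Cs^{\alpha/2}$. A union bound over $i,j$ gives
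$$
\mathbb P(y_2\le s)\le Cs^\alpha\qquad(s>0).
$$

By (S.4), the event $\|\mathbf Z\|_F^2\le\Lambda$ thus contributes at most
$$
\mathbb E\big[1\wedge\{32d/(my_2)\}^d\big]=\int_0^1\mathbb P\big(y_2\le32d\,z^{-1/d}/m\big)\,dz\le Cm^{-\alpha},
$$
where the integral converges because $\alpha<d$. The complementary event contributes at most
$$
\mathbb E\big[e^{\|\mathbf Z\|_F^2/8};\ \|\mathbf Z\|_F^2>\Lambda\big]\le e^{-\Lambda/16}\,\mathbb Ee^{3\|\mathbf Z\|_F^2/16}\le Ce^{-2dm}.
$$
This proves (S.8).

**Step 4: Polynomials as Laplace transforms.** Fix $\epsilon>0$ by $(3d+2)\epsilon=(1/20)\wedge(1-1/M)$. For a finite signed measure $\mu$ on $[-\epsilon,\epsilon]^{\mathcal G}$, with total variation norm $\|\mu\|$, put
$$
\widehat\mu(\mathbf X)=\int\exp\Big(-\sum_{(i,j)\in\mathcal G}\xi_{ij}\Gamma_{ij}\Big)\,\mu(d\xi).
$$
The exponent equals $-\mathrm{tr}(\boldsymbol\Xi\boldsymbol\Gamma)/2$. Here $\boldsymbol\Xi$ is symmetric, with diagonal entries $2\xi_{ii}$, off-diagonal entries $\xi_{ij}$, and $\Xi_{12}=0$. Since $\|\boldsymbol\Xi\|_2\le1/20$,
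$$
|\widehat\mu|\le\|\mu\|\,e^{\|\mathbf X\|_F^2/40}. \tag{S.9}
$$

Let $\tau=\epsilon/(dm)$ and
$$
g=\prod_{(i,j)\in\mathcal G}\Big\{\frac{\sinh(\tau\Gamma_{ij})}{\tau\Gamma_{ij}}\Big\}^{dm}\ge1 .
$$
The function $\sinh(\tau z)/(\tau z)$ is the Laplace transform of the uniform law on $[-\tau,\tau]$. Hence $g=\widehat\mu_1$ for a probability measure $\mu_1$ on the cube $[-\epsilon,\epsilon]^{\mathcal G}$. Multiplying one such factor by $z$ turns it into the transform of two signed point masses at $\pm\tau$, of total variation $1/\tau$.

By convolution, every polynomial $w$ in $\boldsymbol\Gamma_{\mathcal G}$ of degree at most $dm$ satisfies $gw=\widehat\mu_w$ for a signed measure $\mu_w$ on the cube. Moreover $\|\mu_w\|\le[w]$, where $[w]$ is obtained from $w$ by replacing each coefficient by its absolute value and each variable by $1/\tau$.

The quantity $[\,\cdot\,]$ is subadditive and submultiplicative. The term with coefficient $Q_i$ in (S.6) is a sum of at most $d^i$ monomials of degree $i+1$. Since $d/(\tau\Lambda)=d/(32\epsilon)$ is a constant, (S.5) gives $\tau^{-1}\sum_i|Q_i|(d/\tau)^i\le e^{Cm}$. Therefore
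$$
\|\mu_u\|+\|\mu_v\|\le e^{C_2m}. \tag{S.10}
$$

**Step 5: The priors.** Let $\boldsymbol\Omega_0$ have unit diagonal, zero $(1,2)$ entry, and all other off-diagonal entries equal to $2\epsilon$. Let $\varphi$ be the density of $\mathbf X$ under $\boldsymbol\Omega_0$, so that $\varphi\le Ce^{-19\|\mathbf X\|_F^2/40}$. For $\kappa\le\epsilon$, define the nonnegative measures
$$
\nu=\kappa|\mu_u|+\kappa^2|\mu_v|,\qquad\lambda_0=\mu_1+\nu,\qquad\lambda_\pm=\lambda_0\pm\kappa\mu_u+\kappa^2\mu_v,
$$
and the functions
$$
f_0=\varphi\,\widehat\lambda_0,\qquad f_1=\tfrac12\varphi\,\big(\widehat\lambda_+e^{-\kappa\Gamma_{12}}+\widehat\lambda_-e^{\kappa\Gamma_{12}}\big).
$$
The function $f_0$ is a positive mixture of Gaussian sample densities with precision matrices $\boldsymbol\Omega_0+\boldsymbol\Xi$. So is $f_1$, with the $(1,2)$ entry replaced by $\pm\kappa$. Normalizing the two mixing measures defines $\Pi_0$ and $\Pi_1$.

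All these matrices lie within $(3d+2)\epsilon$ of the identity in spectral norm. Their off-diagonal entries indexed by $\mathcal G$ are at least $\epsilon$. This proves (i) and (ii).

**Step 6: The divergence.** Direct calculation gives
$$
\frac{f_1-f_0}{\varphi}=(g+\widehat\nu)\{\cosh(\kappa\Gamma_{12})-1\}-\kappa gu\sinh(\kappa\Gamma_{12})+\kappa^2gv\cosh(\kappa\Gamma_{12})=\kappa^2gH+\mathcal R .
$$
By Taylor's theorem, (S.9), (S.10) and $\kappa|\Gamma_{12}|\le\|\mathbf X\|_F^2/40$,
$$
|\mathcal R|\le C\kappa^3e^{C_2m}(1+\Gamma_{12}^4)\,e^{\|\mathbf X\|_F^2/20}.
$$
Since $f_0\ge\varphi$ and $g^2\varphi\le Ce^{-\|\mathbf X\|_F^2/4}$, the bound (S.8) yields
$$
\delta:=\int\frac{(f_1-f_0)^2}{f_0}\le C\kappa^4m^{-\alpha}+C\kappa^6e^{2C_2m}.
$$
Take $m$ to be the largest odd integer with $e^{2C_2m}\le1/\kappa$. If $\kappa_0$ is small enough, then $m\ge3$, $m\asymp\log(1/\kappa)$, and
$$
\delta\le C\kappa^4\{\log(1/\kappa)\}^{-\alpha}\le1/4.
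$$

Finally, let $z_i=\int f_i$. We have $z_0\ge1$, and the Cauchy–Schwarz inequality gives $|z_1/z_0-1|\le\sqrt\delta\le1/2$. Hence
$$
\chi^2(P_1\|P_0)=(z_0/z_1)^2\,\mathrm{Var}_{P_0}(f_1/f_0)\le4\delta ,
$$
which proves (iii). ∎

#### S2.2 Proof of Theorem 3

Take $q=1/4$ in (2.3), so that $\ell\asymp\log p$. For $n\ge2$ we must show that $\Delta^*\asymp k\wedge\rho_d$.

*Upper bound.* Theorem 2 gives $\Delta^*\le C_0\rho_d$. Also, $|\beta_{aj}^{(t)}|\le M^2$, so $\mathcal F(\Delta)$ contains only empty graphs when $\Delta>M^4k$. Thus $\Delta^*\le M^4k$ for every $n$.

*Reduction for the lower bound.* Consider two priors on a block of at most $d+1$ nodes, each with a fixed graph, the two graphs being different. Let $\chi^2$ be the divergence of the second mixture law from the first for one subpopulation. Choose $J=\lfloor p/(d+1)\rfloor$ disjoint blocks, and make all other nodes independent standard normal.

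Under $\mathbb P_0$, draw every block from the first prior, independently across blocks and subpopulations. Under $\mathbb P_i$, for $1\le i\le J$, use the second prior for block $i$. The resulting edge sets $E_0,\dots,E_J$ are distinct.

Suppose that $\mathbb P_i(\widehat E=E_i)\ge3/4$ for all $0\le i\le J$. Then some $i\ge1$ has $\mathbb P_0(\widehat E=E_i)\le1/(4J)$, and the Cauchy–Schwarz inequality gives $9/16\le(1+\chi^2)^k/(4J)$. Exact recovery therefore requires
$$
k\log(1+\chi^2)\ge\log(9J/4)\ge c_2\ell. \tag{S.11}
$$

*The case $2\le n\le d$.* Apply Lemma 3 with $\alpha=d+1-n$ and
$$
\kappa^2=\eta\,\{1\wedge(\ell L^\alpha/k)^{1/2}\}, \tag{S.12}
$$
where $\eta$ is a small constant. The quantity in braces is at most $Ce^{-L/4}$. For small $\eta$ we thus have $\kappa\le\kappa_0$ and $\log(1/\kappa)\ge L/8$. Lemma 3 gives $k\chi^2\le C\eta^2\ell$, which contradicts (S.11) when $\eta$ is small enough.

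Every model used lies in $\mathcal F(k\kappa^2/4)$, because its diagonal entries are at most 2. Hence
$$
\Delta^*\ge c\,\big(k\wedge\sqrt{k\ell L^\alpha}\big)\ge c\,(k\wedge\rho_d).
$$

*The case $n\ge d+1$.* Use blocks of two nodes with unit variances. The correlation is 0 under the first prior, and $\pm\kappa$ with equal probabilities under the second, where $\kappa\le(1/2)\wedge(1-1/M)$. A Gaussian integral gives
$$
1+\chi^2=\tfrac12\{(1-\kappa^2)^{-n}+(1+\kappa^2)^{-n}\}=(1-\kappa^4)^{-n/2}\cosh(n\,\mathrm{artanh}\,\kappa^2).
$$
Thus $\log(1+\chi^2)\le3(n^2\kappa^4\wedge n\kappa^2)$. Choose
$$
k\kappa^2=\eta\,\big[k\wedge\{(\ell\vee\sqrt{k\ell})/n\}\big].
$$
For small $\eta$ this contradicts (S.11). All the models lie in $\mathcal F(k\kappa^2)$, so again $\Delta^*\ge c(k\wedge\rho_d)$.

*The case $n=1$.* Let $\epsilon=1-1/M$ and let $\phi$ be uniform on $[0,2\pi)$. On nodes 1 and 2, consider the covariance matrices
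$$
\boldsymbol\Sigma_0=(1+\epsilon\cos\phi)\mathbf I_2,\qquad\boldsymbol\Sigma_1=\mathbf I_2+\epsilon\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix}.
$$
The other nodes are independent standard normal. If $w\in\mathbb R^2$ has polar angle $\vartheta$, then
$$
w^\top\boldsymbol\Sigma_1w=\|w\|_2^2\{1+\epsilon\cos(\phi-2\vartheta)\},
$$
which has the same law as $w^\top\boldsymbol\Sigma_0w$. The two Gaussian mixtures therefore have the same characteristic function. With independent angles $\phi_1,\dots,\phi_k$, the whole dataset has the same law under both priors.

Under the first prior the graph is empty. Under the second, the event $\sum_t\sin^2\phi_t\ge k/2$ has probability $1/2$ by symmetry. On that event the model has one edge and lies in $\mathcal F(\epsilon^2k/8)$.

Consequently, if $\mathbb P(\widehat E\ne\emptyset)\le q$ for all empty-graph models, then $\mathbb P(\widehat E\ne\emptyset)\le2q$ for some one-edge model in $\mathcal F(\epsilon^2k/8)$. Taking $q=1/4$ gives $\Delta^*\ge\epsilon^2k/8$. ∎

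#### S2.3 Proof of Theorem 4

For (i), use a single block with the priors of Lemma 3. Choose $\kappa$ as in (S.12), with $\ell$ replaced by 1 and $L$ by $\log(e+k)$. Then $k\kappa^2/4\ge c\sqrt{kL^\alpha}$. For small $\eta$ we have $(1+\chi^2)^k\le2$, so the two data laws $\mathbb P_0,\mathbb P_1$ are within $1/2$ in total variation. Hence
$$
\mathbb P_0\{(1,2)\in\widehat E\}+\mathbb P_1\{(1,2)\notin\widehat E\}\ge1/2 .
$$
The two graphs have $\binom{d+1}2-1$ and $\binom{d+1}2$ edges. On the first event, the false discovery proportion is at least $1/\binom{d+1}2$. On the second, the proportion of missed edges is at least the same amount. Averaging over the priors proves (i).

For (ii), the FDR at an empty graph equals $\mathbb P(\widehat E\ne\emptyset)$. The claim follows from the last paragraph of Section S2.2. ∎

## References

Bhowal, S. R., D. Paul, G. K. Basak, and S. Das (2026). Estimation of multiple precision matrices under shared support with heterogeneous edge strengths. arXiv:2607.23577.

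Botosaru, I. and J. L. Powell (2026). Moments of random coefficients in short panels. arXiv:2608.31085.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. In *Proc. 47th ACM Symposium on Theory of Computing*, 771–782.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist. 39*, 1012–1041.

Davis, K. B. (1975). Mean square error properties of density estimates. *Ann. Statist. 3*, 1025–1030.

Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica 80*, 2105–2152.

Guo, J., E. Levina, G. Michailidis, and J. Zhu (2011). Joint estimation of multiple graphical models. *Biometrika 98*, 1–15.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli 20*, 1802–1818.

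Kolar, M., J. Lafferty, and L. Wasserman (2011). Union support recovery in multi-task learning. *J. Mach. Learn. Res. 12*, 2415–2435.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields 113*, 221–253.

Ren, Z., Y. Kang, Y. Fan, and J. Lv (2019). Tuning-free heterogeneous inference in massive networks. *J. Amer. Statist. Assoc. 114*, 1908–1925.

Tran, N., O. Abramenko, and A. Jung (2020). On the sample complexity of graphical model selection from non-stationary samples. *IEEE Trans. Signal Process. 68*, 17–32.

Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist. 47*, 2704–2733.

Wang, J., S. Kwon, and B. Shim (2012). Generalized orthogonal matching pursuit. *IEEE Trans. Signal Process. 60*, 6202–6216.

Zhang, Q., Y. Zheng, and J. Honorio (2021). Meta learning for support recovery in high-dimensional precision matrix estimation. In *Proc. 38th International Conference on Machine Learning*. arXiv:2006.12598.

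Zhou, J., G. Pan, Z. Zheng, and C. Tan (preprint). Reproducible learning in large-scale multiple graphical models. *Statistica Sinica*, doi:10.5705/ss.202023.0099.
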